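\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\xs}{x^\star}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\g}{\mathsf{g}}

\begin{document}
\title{Coordinatewise conjugate gradient method without inner products and its convergence on quadratic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adam updates each coordinate from the history of that coordinate alone, whereas the conjugate gradient (CG) method uses inner products to adapt to the Hessian spectrum. We show that, on strongly convex quadratics, a Gaussian initial point can replace these inner products. In exact arithmetic and with no spectral information, a coordinatewise method using $2k$ gradients attains, with probability $1-\delta$, the \emph{square} of the error of $k$ CG steps from the same point, up to a factor polynomial in $k$, $1/\delta$, and the dimension. Here errors are relative to the scale of the random perturbation, which is assumed to bound the distance to the solution. We also treat inexact gradients and diagonalizable nonsymmetric systems. In contrast, CG started from a fixed point can be exponentially faster than every coordinatewise method.
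\end{abstract}

\section{Introduction}\label{sec:intro}
The optimizers most used in deep learning, including AdaGrad \cite{duchi}, Adam \cite{adam}, and AMSGrad \cite{reddi}, are \emph{coordinatewise}: the next value of a parameter depends only on the past partial derivatives with respect to that parameter. Such a method needs no communication beyond the gradient computation. It can also treat parameters of different scales differently, which is one explanation offered for the success of Adam \cite{das,zhang}.

The conjugate gradient (CG) method \cite{hs,hz} has a different strength. On a quadratic problem, it finds the best polynomial for the Hessian without being told anything about the spectrum. It thereby accelerates, removes outlying eigenvalues, and exploits clusters. Its coefficients are computed from inner products, which involve all the coordinates.

Kobayashi and Iiduka \cite{coba} sought both strengths in conjugate-gradient-based Adam (CoBA). CoBA adds CG inner products to AMSGrad and damps the resulting term by a summable factor. Its regret bound has the form of the AMSGrad bound with an extra term, so it does not show a benefit from conjugacy. Their construction raises a basic question: \emph{does an Adam-type method need inner products in order to converge like CG?}

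Earlier methods do not settle this question. Chebyshev iteration \cite{gv} is coordinatewise but requires spectral bounds. A step-size schedule can reproduce CG, but it must be computed from the instance \cite{agz}. Krylov methods that avoid inner products, such as CMRH \cite{sadok}, still send common coefficients to all the coordinates.

The closest earlier work concerns the Shanks transformation, or scalar $\varepsilon$-algorithm \cite{shanks,wynn,brz}, which can be applied separately to each coordinate of a linear iteration. It is known to terminate when there are few distinct eigenvalues. This property has been used in distributed averaging \cite{sh,kf} and, with random projections, over finite fields \cite{wiedemann}. The difficulty is its rate \emph{before} termination. One coordinate sees the moments of a signed measure, and the transformation is a Pad\'e approximation for that measure. The classical rate theory requires a positive measure or a regular density \cite{bgm}. In general there are spurious poles, and the available theorems give convergence in capacity rather than at a prescribed point \cite{stahl}. The effect of random test vectors on related Krylov methods was studied statistically in \cite{sonneveld}.

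We prove that a Gaussian initial point removes this obstruction. Our algorithm, the coordinatewise conjugate gradient method (CwCG, Algorithm~\ref{alg}), is a regularized form of the Shanks transformation. The extrapolation formula is classical. To our knowledge, the following results are new.
\begin{itemize}
\item On every strongly convex quadratic, $2k$ exact gradients give, with high probability, the square of the CG polynomial bound of degree $k$, up to polynomial factors (Theorem~\ref{thm:main}, Corollary~\ref{cor}). The bound for a single coordinate is independent of the dimension. On block-diagonal problems, each block converges at its own CG rate, although the blocks are unknown.
\item Given an upper bound on the spectrum, bounded gradient errors add an explicit term (Theorem~\ref{thm:main}). With exact evaluations, the rate extends to diagonalizable nonsymmetric systems (Theorem~\ref{thm:ns}).
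\item Every coordinatewise method needs $\Omega(N)$ gradients on some $N$-dimensional problems that CG, started from a fixed point, solves to polynomially small error in $O(\log N)$ steps. Moreover, coordinatewise extrapolation of a single Krylov sequence from a fixed point can need nearly the square of the number of gradients that CwCG needs (Theorem~\ref{thm:lb}).
\end{itemize}
These results count gradient evaluations. The full spectral adaptivity may require very accurate gradients, and we make no claim about training neural networks.

Section~\ref{sec:mp} defines the two classes of methods. Section~\ref{sec:pa} describes CwCG and states its convergence theorems. Section~\ref{sec:lb} gives the lower bounds, and Section~\ref{sec:ccl} lists open questions. The proofs are in the appendices.

\section{Mathematical Preliminaries}\label{sec:mp}
Let $\mathcal N:=\{1,\dots,N\}$, and let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A:=\langle x,Ax\rangle^{1/2}$. The space of real polynomials of degree at most $k$ is $\cP_k$, and
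\[
\cP_k^0:=\{p\in\cP_k: p(0)=0\},\qquad \cP_k^1:=\{p\in\cP_k: p(0)=1\}.
\]
The Chebyshev polynomials of the first and second kinds are $T_t$ and $U_t$.

\subsection{Coordinatewise methods}
We study the following problem.
\begin{problem}\label{prob}
Let $A\in\mathbb R^{N\times N}$ be symmetric positive definite and $b\in\mathbb R^N$. Find the minimizer $\xs=A^{-1}b$ of $f(x):=\frac12\langle x,Ax\rangle-\langle b,x\rangle$.
\end{problem}
A method chooses points $x_0,x_1,\dots$, receives $\g_t=\nabla f(x_t)+n_t$, and finally returns $\hat x$. The gradients are \emph{exact} if every $n_t$ is zero. The method is \emph{coordinatewise} if $x_{t,i}$ is a measurable function of $i$, $t$, a random seed, and $\g_{0,i},\dots,\g_{t-1,i}$, and if $\hat x_i$ likewise depends only on the seed and the $i$-th gradient coordinates. Gradient descent, momentum methods, AdaGrad, Adam, and AMSGrad belong to this class. CG and CoBA do not.

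\subsection{Conjugate gradient methods}
With $g_t:=\nabla f(x_t)$, a CG method takes the steps
\begin{equation}\label{eq:cg}
d_t:=-g_t+\gamma_td_{t-1},\qquad x_{t+1}:=x_t+\alpha_td_t .
\end{equation}
For Problem~\ref{prob} with exact line search, the five choices of $\gamma_t$ used in \cite{coba} coincide. The iterate $x_k$ then minimizes $\|x-\xs\|_A$ over
\[
\mathcal K_k:=\{\xs+p(A)(x_0-\xs):p\in\cP_k^1\}=x_0+\operatorname{span}\{g_0,\dots,A^{k-1}g_0\}.
\]
Hence $\|x_k-\xs\|_A\le\varepsilon_k(A)\|x_0-\xs\|_A$, where
\[
\varepsilon_k(A):=\min_{p\in\cP_k^1}\ \max_{\lambda\in\operatorname{spec}(A)}|p(\lambda)| .
\]
If $A$ has at most $k$ distinct eigenvalues, then $\varepsilon_k(A)=0$. If removing the $m\le k$ largest distinct eigenvalues leaves a spectrum with condition number $\kappa$, then \cite{greenbaum}
\begin{equation}\label{eq:cheb}
\varepsilon_k(A)\le2\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^{k-m}\le 2e^{-2(k-m)/\sqrt\kappa}.
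\end{equation}

\section{Proposed algorithm}\label{sec:pa}
Algorithm~\ref{alg} runs \eqref{eq:cg} from a random point with $\gamma_t=1$ and a constant step size. These iterates oscillate and need not converge. Each coordinate then estimates the center of its own oscillation by solving a $k\times k$ linear system. No quantity is summed over the coordinates.

\begin{algorithm}
\caption{Coordinatewise conjugate gradient method (CwCG)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bar x\in\mathbb R^N$, $k\ge1$, $\sigma,L>0$, $\zeta\ge0$
\STATE Draw independent standard normal $z_i$, $\omega_{i,j}$ ($i\in\mathcal N$, $1\le j\le k+1$)
\STATE $x_0:=\bar x+\sigma z$
\FOR{$t=0,\dots,2k-1$}
\STATE $d_t:=-\g_0/2$ if $t=0$, and $d_t:=-\g_t+d_{t-1}$ otherwise
\STATE $x_{t+1}:=x_t+(4/L)d_t$
\ENDFOR
\FOR{each $i\in\mathcal N$ separately}
\STATE $y_t:=x_{t,i}+\zeta\sum_{j=1}^{k+1}\omega_{i,j}\cos(t\psi_j)$ for $0\le t\le2k$, where $\psi_j:=\frac{(2j-1)\pi}{2k+2}$
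\STATE $B_{st}:=\frac12(y_{s+t}+y_{|s-t|})-y_s-y_t+y_0$ and $r_s:=y_s-y_0$ for $1\le s,t\le k$
\STATE Let $\beta$ solve $B\beta=r$ (take $\beta:=0$ if there is no solution)
\STATE $\hat x_i:=y_0-\sum_{s=1}^kr_s\beta_s$
\ENDFOR
\end{algorithmic}
\end{algorithm}

With exact gradients and $\zeta=0$, the output does not depend on $L$. It equals the $k$-th Shanks transform of each coordinate of gradient descent started at $x_0$. The use of Chebyshev iterates instead of gradient descent follows the idea of harmonic inversion \cite{mt}. Together with the term in $\zeta$, it controls the effect of gradient errors.

The following is the main result. It is proved in Appendix~\ref{apx:main}.

\begin{theorem}\label{thm:main}
Consider Problem~\ref{prob}, and fix $i\in\mathcal N$, $\delta\in(0,1)$, and $\eta\ge0$. Suppose that $\eta=0$ or $L\ge\lambda_{\max}(A)$, and that $\zeta\ge128k^{7/2}\eta/(\delta L)$. Put
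\[
K:=\|\bar x-\xs\|/\sigma+2\sqrt{\log(20k/\delta)} .
\]
There is an event of probability at least $1-\delta$, depending only on $z$ and $\omega$, on which the following holds. Whenever all the gradient errors satisfy $\|n_t\|\le\eta$, Algorithm~\ref{alg} satisfies, for every $p\in\cP_k^1$,
\[
|\hat x_i-\xs_i|\le\frac{21K^2k^2}{\delta}\Bigl(\sigma\|p(A)^2e_i\|+2\sqrt k\,\zeta\max_{0\le\lambda\le L}p(\lambda)^2\Bigr).
\]
\end{theorem}

Each coordinate thus competes with its own best polynomial. Summing over the coordinates gives a direct comparison with CG.

\begin{corollary}\label{cor}
Suppose that the gradients are exact, $\zeta=0$, and $\sigma=R\ge\|\bar x-\xs\|$. Let $\delta\in(0,1)$ and $\Gamma:=147N^{3/2}k^2\delta^{-1}\log(20kN/\delta)$.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$,
\[
\|\hat x-\xs\|\le\Gamma R\,\varepsilon_k(A)^2 .
\]
If a permutation of the coordinates makes $A$ block diagonal with blocks $A_l$, then $\varepsilon_k(A)$ can be replaced by $\max_l\varepsilon_k(A_l)$.
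\item[(ii)] With probability at least $1-2\delta$, every $x\in\mathcal K_k$, and in particular the $k$-th CG iterate from $x_0$, satisfies
\[
\frac{\|\hat x-\xs\|}{R}\le\frac{\Gamma N^2}{\delta^2}\Bigl(\frac{\|x-\xs\|}{R}\Bigr)^2 .
\]
\end{enumerate}
\end{corollary}

By (ii), CwCG uses twice as many gradients as CG and obtains twice as many correct digits, less $O(\log(Nk/\delta))$. By (i) and \eqref{eq:cheb}, its rate per gradient is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the same as in the CG bound, and each large outlying eigenvalue costs two gradients.

The block form of (i) can be much stronger than CG. If every block has condition number at most $\kappa_0$, the error is at most $4\Gamma Re^{-4k/\sqrt{\kappa_0}}$, however different the scales of the blocks are. The corresponding iteration bound for Adam in \cite{zhang} is linear in the block condition numbers. A diagonal problem is solved with two gradients.

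CwCG also accepts any fixed positive diagonal preconditioner $H$, for example one produced by a preliminary run of AMSGrad. The change of variables $x\mapsto H^{1/2}x$ is coordinatewise, and the results then hold for $H^{-1/2}AH^{-1/2}$ in the new variables.

The errors $n_t$ in Theorem~\ref{thm:main} may depend on the whole run. They can therefore represent minibatch noise or the Taylor remainder of a nonquadratic objective, as long as they are bounded by $\eta$. Their cost depends on $p$. The scaled Chebyshev polynomial for $[\lambda_{\min}(A),L]$ is bounded by one on $[0,L]$, so the accelerated rate holds down to a floor of $\eta/L$ times a polynomial in $k$, $K$, and $1/\delta$, when $\zeta$ has its least allowed value. A polynomial that exploits spectral gaps can be exponentially large inside them. The bound then requires exponentially small $\eta$.

The rate does not depend on symmetry, although the proof changes. The next theorem is proved in Appendix~\ref{apx:ns}.

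\begin{theorem}\label{thm:ns}
Let $A=V\Lambda V^{-1}$ be a real invertible matrix that is diagonalizable over $\mathbb C$, and let $\chi:=\|V\|\|V^{-1}\|$. Run Algorithm~\ref{alg} with $\g_t:=Ax_t-b$, $\zeta=0$, and $\sigma=R\ge\|\bar x-\xs\|$, where $\xs:=A^{-1}b$. For each $i\in\mathcal N$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|\hat x_i-\xs_i|\le32\chi^2\bigl(N+\log(2/\delta)\bigr)N^{7/2}k^{3/2}\delta^{-1}R\,\varepsilon_k(A)^2 .
\]
\end{theorem}
For comparison, the standard eigenvalue bound for the relative residual of $k$ GMRES steps is $\chi\varepsilon_k(A)$ \cite{greenbaum}.

\section{Lower bounds}\label{sec:lb}
Corollary~\ref{cor}(ii) compares CwCG with CG from the same random point. From a special initial point, CG can be much faster than $\varepsilon_k(A)$ suggests. Part (i) below shows that no coordinatewise method can reproduce that additional speed.

Part (ii) concerns \emph{extrapolation from zero with $T$ gradients}. By this we mean any method whose output $\hat x_i$ is a function of $i$, a random seed, and the numbers $(A^jb)_i$, $0\le j<T$. This class contains Algorithm~\ref{alg} with $\bar x=0$ and $\sigma=0$. It also contains every coordinatewise postprocessing of a momentum method with predetermined scalar coefficients started at zero.

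\begin{theorem}\label{thm:lb}
Let $m\ge2$ and $n\ge J:=32m$ be integers, and put $N:=4n-1$ and $R:=4n^{3/2}$. The gradients are exact.
\begin{enumerate}
\item[(i)] There are two instances of Problem~\ref{prob} with the same tridiagonal matrix and with $R/2\le\|\xs\|\le R$ for which the following holds. On both, CG started at zero satisfies
\[
\|x_J-\xs\|\le3J^{3/2}2^{-J/32}\|\xs\| .
\]
Every coordinatewise method using at most $n$ gradients, even one that knows $A$, has $\|\hat x-\xs\|\ge R/64$ with probability at least $1/2$ on one of them.
\item[(ii)] There are two instances with $\|\xs\|\le R$, $\lambda_{\max}(A)=4$, and
\[
\varepsilon_k(A)\le2e^{-(k-1)/\sqrt n}\quad(k\ge1)
\]
such that every extrapolation from zero with at most $n$ gradients has $\|\hat x-\xs\|\ge R/64$ with probability at least $1/2$ on one of them.
\end{enumerate}
\end{theorem}
The proof, in Appendix~\ref{apx:lb}, uses the familiar fact that information travels along a path by one step per iteration, as in \cite{scaman}. In (i), a value $J=O(\log N)$ makes the CG error smaller than any fixed power of $1/N$. In (ii), CwCG reaches any fixed relative accuracy with $O(\sqrt n\log n)$ gradients. The random initial point therefore gives a nearly quadratic speedup over every extrapolation from zero.

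\section{Conclusion and Future Work}\label{sec:ccl}
On strongly convex quadratics with exact gradients, a coordinatewise method can adapt to the Hessian spectrum as CG does, up to a factor of two in the number of gradients and polynomial factors in the error. It can also adapt to each diagonal block separately. What inner products provide beyond this, and coordinatewise methods cannot, is adaptation to a special initial error.

Three questions remain open. First, Theorem~\ref{thm:lb}(ii) does not cover deterministic methods whose queries are nonlinear in the gradients. Second, CwCG stores $2k+1$ numbers per coordinate and may need high precision, and we do not know whether either cost is necessary. Third, Theorem~\ref{thm:main} treats noise and nonlinearity only as bounded errors. A global theory for stochastic nonquadratic objectives would need further ideas.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{apx:main}
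Fix $i$, and put $c_t(\lambda):=T_t(1-2\lambda/L)$, so that $c_t(0)=1$ and $2c_sc_t=c_{s+t}+c_{|s-t|}$. Define linear functionals on $\cP_{2k}$ by
\[
Y(c_t):=y_t,\qquad \Phi(q):=Y(q)-\xs_iq(0).
\]
The polynomials $v_s:=c_s-1$, $1\le s\le k$, form a basis of $\cP_k^0$, and $B_{st}=Y(v_sv_t)$, $r_s=Y(v_s)$. Put $\hat p:=1-\sum_s\beta_sv_s$. The equation $B\beta=r$ and the output rule then become
\begin{equation}\label{eq:gal}
\Phi(\hat pv)=0\quad(v\in\cP_k^0),\qquad \hat x_i-\xs_i=\Phi(\hat p).
\end{equation}

The first lemma is the usual inf--sup argument for Galerkin methods \cite{babuska}. It holds with the same proof when the polynomial spaces are complexified.

\begin{lemma}\label{lem:qo}
Let $\|\cdot\|_w$ be a seminorm on $\cP_k$, and let $K,\gamma>0$. Suppose that
\begin{align}
&|\Phi(qq')|\le K\|q\|_w\|q'\|_w&&(q,q'\in\cP_k),\label{eq:cont}\\
&\sup\{|\Phi(hv)|:v\in\cP_k^0,\ \|v\|_w\le1\}\ge\gamma\|h\|_w&&(h\in\cP_k^0).\label{eq:infsup}
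\end{align}
Then $B\beta=r$ is solvable, and every solution gives
\[
|\hat x_i-\xs_i|\le K(1+K/\gamma)\|p\|_w^2\qquad(p\in\cP_k^1).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:cont}, the form $(h,v)\mapsto\Phi(hv)$ and the functional $v\mapsto\Phi(v)$ are well defined on $\cP_k^0$ modulo the polynomials of seminorm zero. By \eqref{eq:infsup}, the form is nondegenerate there, so a solution exists. In the complex case, its real part is also a solution because $B$ and $r$ are real.

Put $h:=p-\hat p\in\cP_k^0$. By \eqref{eq:gal}, $\Phi(hv)=\Phi(pv)$ for all $v\in\cP_k^0$. Hence $\|h\|_w\le(K/\gamma)\|p\|_w$. Since $p-1\in\cP_k^0$, we also have
\[
\hat x_i-\xs_i=\Phi(\hat p)=\Phi(\hat pp)=\Phi(p^2)-\Phi(hp).
\]
Applying \eqref{eq:cont} to both terms proves the lemma.
\end{proof}

The second lemma is where the random initial point is used. It is an estimate of the type introduced by Wegner \cite{wegner} for disordered systems. Conditioning on the deviations from the sample mean is a known device in that area \cite{chul}.

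\begin{lemma}\label{lem:weg}
Let $W\in\mathbb R^{n\times d}$ satisfy $W^\top W=I$, and let $X_1,\dots,X_n$ be independent normal variables with variance one and arbitrary means. Then $W^\top\operatorname{diag}(X)W$ has an eigenvalue in $[-\tau,\tau]$ with probability at most $d\tau\sqrt{2n/\pi}$.
\end{lemma}
\begin{proof}
Write $X=\bar X\mathbf 1+X^\perp$, where $\bar X$ is the average of the $X_j$. The variable $\bar X$ is normal with variance $1/n$ and is independent of $X^\perp$. Moreover,
\[
W^\top\operatorname{diag}(X)W=\bar XI+W^\top\operatorname{diag}(X^\perp)W .
\]
Given $X^\perp$, each of the $d$ eigenvalues therefore has a density bounded by $\sqrt{n/(2\pi)}$. A union bound finishes the proof.
\end{proof}

The third lemma writes $\Phi$ as a randomly signed measure with $O(k)$ atoms, plus a small error.

\begin{lemma}\label{lem:rep}
Under the assumptions of Theorem~\ref{thm:main}, there are $n\le5k$, deterministic real nodes $\theta_j$, deterministic weights $w_j\ge0$, and independent normal variables $X_j$ with variance one and $|\mathbb EX_j|\le\|\bar x-\xs\|/\sigma$, such that
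\[
\Phi(q)=\sum_{j=1}^nw_jX_jq(\theta_j)+\Delta(q)\qquad(q\in\cP_{2k}).
\]
The $X_j$ depend only on $z$ and $\omega$. With $\|q\|_w^2:=\sum_jw_jq(\theta_j)^2$, all $p,q,q'\in\cP_k$ satisfy
\begin{align}
\|p\|_w^2&\le\sqrt{3k}\,\sigma\|p(A)^2e_i\|+2k\zeta\max_{[0,L]}p^2,\label{eq:pw}\\
|\Delta(qq')|&\le\frac{\delta}{8k^{3/2}}\|q\|_w\|q'\|_w,\label{eq:delta}
\end{align}
where \eqref{eq:delta} holds whenever all $\|n_t\|\le\eta$.
\end{lemma}
\begin{proof}
Put $M:=I-2A/L$. Solving the recurrence in steps 4 and 5 gives, for $t\ge1$,
\[
x_t-\xs=c_t(A)(x_0-\xs)-\frac2LU_{t-1}(M)n_0-\frac4L\sum_{s=1}^{t-1}U_{t-1-s}(M)n_s .
\]
If $\eta>0$, then $\|M\|\le1$ and $\|U_j(M)\|\le j+1$. In all cases, the terms containing the $n_s$ have total norm at most $2t^2\eta/L\le\eta':=8k^2\eta/L$. With $\phi_j:=L(1-\cos\psi_j)/2\in[0,L]$, we obtain
\begin{equation}\label{eq:phi}
\Phi(q)=\langle q(A)e_i,x_0-\xs\rangle+\zeta\sum_{j=1}^{k+1}\omega_{i,j}q(\phi_j)+\Delta(q),\qquad|\Delta(c_t)|\le\eta' .
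\end{equation}

Let $\tilde A$ be the orthogonal compression of $A$ to $\operatorname{span}\{e_i,\dots,A^{2k}e_i\}$. Let $u_j$ be orthonormal eigenvectors of $\tilde A$, with eigenvalues $\theta_j$ and with signs chosen so that $a_j:=\langle u_j,e_i\rangle\ge0$. There are at most $2k+1$ of them. For $q\in\cP_{2k}$,
\[
q(A)e_i=q(\tilde A)e_i=\sum_ja_jq(\theta_j)u_j .
\]
The first term in \eqref{eq:phi} thus has the required form, with
\[
w_j:=\sigma a_j,\qquad X_j:=\langle u_j,z\rangle+\langle u_j,\bar x-\xs\rangle/\sigma .
\]
The second term adds the $k+1$ nodes $\phi_j$, with weights $\zeta$ and variables $\omega_{i,j}$. Hence $n\le3k+2\le5k$. The Cauchy--Schwarz inequality gives
\[
\sum_ja_jp(\theta_j)^2\le\sqrt{2k+1}\Bigl(\sum_ja_j^2p(\theta_j)^4\Bigr)^{1/2}=\sqrt{2k+1}\,\|p(A)^2e_i\|,
\]
and \eqref{eq:pw} follows.

If $\eta=0$, then $\Delta=0$. Otherwise $\zeta>0$. For $q=\sum_{s=0}^kq_sc_s$, put $\|q\|_1:=\sum_s|q_s|$. The product formula for $c_sc_t$ gives $|\Delta(qq')|\le\eta'\|q\|_1\|q'\|_1$. By discrete orthogonality at the Chebyshev nodes,
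\[
\|q\|_w^2\ge\zeta\sum_jq(\phi_j)^2\ge\zeta\,\frac{k+1}2\sum_sq_s^2\ge\frac\zeta2\|q\|_1^2 .
\]
Therefore $|\Delta(qq')|\le(2\eta'/\zeta)\|q\|_w\|q'\|_w$, and the assumption on $\zeta$ gives \eqref{eq:delta}.
\end{proof}

We can now prove the theorem.
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\tau:=\delta/(4k^{3/2})$. Let $f_1,\dots,f_d$, $d\le k$, be an orthonormal basis of $\cP_k^0$ modulo the polynomials of seminorm zero. The deterministic matrix $W_{js}:=\sqrt{w_j}f_s(\theta_j)$ satisfies $W^\top W=I$. In this basis, the form $(h,v)\mapsto(\Phi-\Delta)(hv)$ has the matrix $W^\top\operatorname{diag}(X)W$. By Lemma~\ref{lem:weg}, its eigenvalues all exceed $\tau$ in absolute value, except with probability at most
\[
k\tau\sqrt{10k/\pi}\le\delta/2 .
\]
By the Gaussian tail bound, except with probability at most $\delta/2$,
\[
\max_j|X_j|\le\|\bar x-\xs\|/\sigma+\sqrt{2\log(20k/\delta)}\le K-1 .
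\]
Outside these two events, \eqref{eq:delta} shows that \eqref{eq:cont} holds, and that \eqref{eq:infsup} holds with $\gamma=\tau/2$. Lemma~\ref{lem:qo} gives
\[
|\hat x_i-\xs_i|\le\frac{3K^2}{\tau}\|p\|_w^2=\frac{12K^2k^{3/2}}{\delta}\|p\|_w^2 .
\]
Substituting \eqref{eq:pw} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Theorem~\ref{thm:main} to each coordinate with $\delta/N$ in place of $\delta$. Then $K^2\le7\log(20kN/\delta)$. Moreover, $\|p(A)^2e_i\|$ is at most the maximum of $p^2$ on the spectrum of the block containing $i$. This proves (i).

For (ii), let $u_1,\dots,u_N$ be orthonormal eigenvectors of $A$. Each $\langle u_j,x_0-\xs\rangle$ is normal with variance $R^2$. With probability at least $1-\delta$, all of them have absolute value at least $R\delta/N$. In that case,
\[
\|p(A)(x_0-\xs)\|\ge(R\delta/N)\,\varepsilon_k(A)\qquad(p\in\cP_k^1).
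\]
Combining this with (i) proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:ns}}\label{apx:ns}
The nodes are now complex, so Lemma~\ref{lem:weg} does not apply. We replace it with the following fact about logarithmic derivatives.

\begin{lemma}\label{lem:log}
Let $Q$ be a nonzero complex polynomial of degree at most $k$ on $\mathbb R^N$, and let $z$ be standard normal. With probability at least $1-N^2k\tau$, we have $Q(z)\ne0$, and every entry of the Hessian of $\log Q$ at $z$ has modulus at most $2k/\tau^2$.
\end{lemma}
\begin{proof}
Fix a real unit vector $u$, and condition on the component of $z$ orthogonal to $u$. Almost surely, $Q$ is a nonzero polynomial in $t=\langle u,z\rangle$, with at most $k$ complex zeros $t_a$. Then
\[
\partial_u^2\log Q=-\sum_a(t-t_a)^{-2}.
\]
The probability that $|t-t_a|\le\tau$ for some $a$ is at most $k\tau$. Otherwise $|\partial_u^2\log Q|\le k/\tau^2$. Apply this to the at most $N^2$ directions $e_j$ and $(e_j+e_l)/\sqrt2$, and recover the mixed derivatives by polarization.
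\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ns}]
Scale $V$ so that $\|V\|=1$, and let $\lambda_j$ be the diagonal entries of $\Lambda$. Choose a diagonal unitary matrix $D$ with $V_{ij}=D_{jj}|V_{ij}|$ for all $j$. Since $x_t-\xs=c_t(A)(x_0-\xs)$,
\[
\Phi(q)=\sum_{j=1}^Nw_jX_jq(\lambda_j),\qquad w_j:=R|V_{ij}|,\quad X:=DV^{-1}\bigl(z+(\bar x-\xs)/R\bigr).
\]
Use the seminorm $\|q\|_w^2:=\sum_jw_j|q(\lambda_j)|^2$ on complex polynomials. For an optimal $p$, we have $\|p\|_w^2\le R\sqrt N\varepsilon_k(A)^2$. With probability at least $1-\delta/2$, Gaussian concentration gives $\|z\|\le\sqrt N+\sqrt{2\log(2/\delta)}$. Then \eqref{eq:cont} holds with
\[
K:=\chi\bigl(2\sqrt N+\sqrt{2\log(2/\delta)}\bigr),\qquad K^2\le8\chi^2\bigl(N+\log(2/\delta)\bigr).
\]

Define $W\in\mathbb C^{N\times d}$ from an orthonormal basis as in Appendix~\ref{apx:main}, so that $W^*W=I$. The bilinear form in \eqref{eq:infsup} has the complex symmetric matrix $C:=W^\top\operatorname{diag}(X)W$. Its determinant $Q$ has degree at most $k$. It is not the zero polynomial, because the Cauchy--Binet formula gives
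\[
Q=\sum_{|S|=d}(\det W_S)^2\prod_{j\in S}X_j,
\]
and $z\mapsto X$ is an invertible affine map of $\mathbb C^N$.

Where $Q\neq0$, the matrix $G:=WC^{-1}W^\top$ is symmetric, and
\[
\partial_{X_j}\partial_{X_l}\log Q=-G_{jl}^2,\qquad\|G\|_F=\|C^{-1}\|_F .
\]
Let $H_X$ and $H_z$ be the Hessians of $\log Q$ in the two sets of variables. Then $H_X=(VD^{-1})^\top H_z(VD^{-1})$, and hence
\[
\|C^{-1}\|_F^2=\sum_{j,l}|(H_X)_{jl}|\le N\|H_X\|_F\le N\|H_z\|_F\le N^2\max_{j,l}|(H_z)_{jl}| .
\]
Apply Lemma~\ref{lem:log} with $\tau:=\delta/(2kN^2)$. With probability at least $1-\delta/2$, condition \eqref{eq:infsup} holds with $1/\gamma=3k^{3/2}N^3/\delta$. Lemma~\ref{lem:qo} now bounds the error by $4K^2k^{3/2}N^3\delta^{-1}\|p\|_w^2$, which gives the result.
\end{proof}

\section{Proof of Theorem~\ref{thm:lb}}\label{apx:lb}
Let $A$ be the $N\times N$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$. Its eigenvalues and orthonormal eigenvectors are
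\[
\lambda_j=4\sin^2\frac{j\pi}{8n}\in\Bigl[\frac{j^2}{4n^2},\frac{j^2}{n^2}\Bigr],\qquad(u_j)_l=\frac1{\sqrt{2n}}\sin\frac{lj\pi}{4n},
\]
and $(A^{-1})_{jl}=\min\{j,l\}\,(4n-\max\{j,l\})/(4n)$.

We first construct a vector $v$ that is large far away from the support of $Av$. Put $\ell:=\lfloor n/(2m)\rfloor\ge n/(4m)$. Let $h\in\mathbb R^N$ be the probability vector of $\lceil n/2\rceil$ plus a sum of $m$ independent uniform variables on $\{0,\dots,\ell-1\}$. Its support lies in $[n/2,n]$. Bounding its characteristic function gives
\begin{equation}\label{eq:decay}
|\langle u_j,h\rangle|\le\frac1{\sqrt{2n}}\Bigl(\ell\sin\frac{j\pi}{8n}\Bigr)^{-m}\le\frac1{\sqrt{2n}}\Bigl(\frac J{2j}\Bigr)^m .
\end{equation}
Let $v:=A^{-1}h$ and $\mathcal W:=\{2n+1,\dots,3n\}$. The formula for $A^{-1}$ shows that $0\le v_j\le n$ for all $j$, and that $v_j\ge n/8$ for $j\in\mathcal W$. Hence
\[
\|v\|\le R/2,\qquad\|v_{\mathcal W}\|\ge R/32 .
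\]

Suppose that two instances have minimizers differing by $v$, and that a method returns the same $\hat x_{\mathcal W}$ on both for every seed. For each seed, one of the two errors is then at least $R/64$. On one of the instances, this happens with probability at least $1/2$. We construct such a pair for each part.

\begin{proof}[Proof of (i)]
Let $P$ be the orthogonal projection onto $\operatorname{span}\{u_1,\dots,u_J\}$. Use the matrix $A$ with the minimizers
\[
x^{(1)}:=\tfrac R2u_1+Pv,\qquad x^{(2)}:=\tfrac R2u_1-(I-P)v .
\]
Since $\langle u_1,v\rangle\ge0$, both norms lie in $[R/2,R]$. The two vectors $b$ differ by $Av=h$, which is supported on the first $n$ coordinates. Fix the seed of a coordinatewise method. By induction on $t$, the gradients $\g_t$ of the two runs agree at all coordinates greater than $n+t$. With at most $n$ gradients, the outputs therefore agree on $\mathcal W$. This proves the lower bound.

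CG finds $x^{(1)}$ in at most $J$ steps. For $x^{(2)}$, compare the CG iterate with the polynomial $p(\lambda)=1-\lambda/\lambda_1$. It annihilates $u_1$ and satisfies $|p(\lambda_j)|\le\lambda_j/\lambda_1$. Thus
\[
\|x_J-x^{(2)}\|\le\lambda_1^{-1/2}\|p(A)x^{(2)}\|_A\le\lambda_1^{-3/2}\|(I-P)h\|_A .
\]
By \eqref{eq:decay} and $m\ge2$,
\[
\|(I-P)h\|_A^2\le\frac{4^{-m}}{2n^3}\sum_{j>J}j^2\Bigl(\frac Jj\Bigr)^{2m}\le\frac{4^{-m}J^3}{2n^3}.
\]
Since $\lambda_1^{-3/2}\le8n^3$, the CG error is at most $6J^{3/2}2^{-m}n^{3/2}\le3J^{3/2}2^{-m}\|x^{(2)}\|$.
\end{proof}

\begin{proof}[Proof of (ii)]
Now let $P$ be the spectral projection of $A$ for the eigenvalues at most $1/n$. It is neither $0$ nor $I$. Define
\begin{align*}
A_1&:=AP+4(I-P),&x^{(1)}&:=Pv,\\
A_2&:=A(I-P)+4P,&x^{(2)}&:=-(I-P)v,
\end{align*}
and put $b_s:=A_sx^{(s)}$. Both matrices have largest eigenvalue $4$. Their spectra lie in $[1/(4n^2),1/n]\cup\{4\}$ and $[1/n,4]$, respectively. Each interval has condition number $4n$, so \eqref{eq:cheb} gives the stated bound on $\varepsilon_k$. Finally,
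\[
A_1^jb_1-A_2^jb_2=A^{j+1}v=A^jh,
\]
which vanishes on $\mathcal W$ for $j<n$. Every extrapolation from zero with at most $n$ gradients therefore returns the same $\hat x_{\mathcal W}$ on both instances.
\end{proof}

\end{document}
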